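# How Many False Atoms Does the Generalized Conditional Gradient Method Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized conditional gradient method (gCGM) builds a sparse solution one atom at a time, and never removes an atom selected by mistake. Known identification results bound the time of the last mistake by $O(K^2)$, where $1/K$ is the normalized distance of the problem to degeneracy. We ask how many mistakes there are. With the usual step size there are only $O(K\log K)$, in any dimension and without strong convexity. With a longer step on each new atom, the number of distinct false atoms is $O(K\log(2+\min\{S/K,K\}))$, where $S$ atoms are active at the solution. We prove that this is optimal among all dimension-free methods based on a linear maximization oracle, including randomized methods with arbitrary queries. In contrast, the worst case for the fully corrective method is $\Theta(K\min\{S,K\})$, and on some LASSO problems full correction makes the iterates quadratically denser.

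## 1 Introduction

Let $\mathcal P_0\subset\mathbb R^d$ be a finite set of atoms, with gauge $\kappa_{\mathcal P}$. The gCGM solves

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad g(x):=f(x)+\phi(\kappa_{\mathcal P}(x)),\tag{1}
$$

where $f$ is a smooth convex loss and $\phi$ shapes the penalty. Starting from $x_1=0$, and writing $z_t=-\nabla f(x_t)$, it computes

$$
p_t\in\operatorname*{argmax}_{p\in\mathcal P_0}\,p^Tz_t,\qquad 
\xi_t\in\operatorname*{argmax}_{\xi\ge0}\,\big\{\xi\,p_t^Tz_t-\phi(\xi)\big\},\tag{2}
$$

$$
x_{t+1}=(1-\theta_t)x_t+\theta_t\,\xi_tp_t.\tag{3}
$$

The first maximization in (2) is the linear maximization oracle (LMO).

Sun and Bach (2020) combine this method with a safe screening rule that identifies the support after $O(1/\delta^2)$ iterations, where $\delta$ is the distance to degeneracy. They point out that, without screening, a wrongly selected atom keeps a positive weight forever. Yet in their experiments the number of nonzeros of the iterate is stable, and is often far below the number that screening can certify. This raises a question about the unscreened method: *how many wrong atoms does it ever select, and how many are unavoidable?* This number measures the storage wasted on the iterate, and the useless columns generated in a column generation scheme.

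### 1.1 Related work

**Support identification.** Finite identification for conditional gradient methods goes back to Guélat and Marcotte (1986). Explicit bounds are given by Bomze et al. (2020) and Garber (2020) for away steps, and by Sun and Bach (2020, 2021) for screened gCGM. Garber (2026) bounds the rank of matrix iterates after a burn-in phase. These results bound a time. For general smooth convex losses, they limit the number of false atoms only to $O(1/\delta^2)$.

The closest work is Garber (2020). It uses the fact that the total *weight* of false atoms is at most the objective error divided by $\delta$, which is also our starting point. It also proves termination in $O(1/\delta)$ line search steps when the solution is a vertex.

**Sparsity of iterates.** The classical guarantee is that $O(1/\epsilon)$ atoms suffice for accuracy $\epsilon$ (Clarkson, 2010; Jaggi, 2013). Bounds along a whole trajectory are known for homotopy methods under restricted eigenvalue conditions (Xiao and Zhang, 2013), which we do not assume. Fully corrective steps (Holloway, 1974; Bredies et al., 2021) are a standard way to seek sparser iterates.

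**Lower bounds.** Existing LMO lower bounds concern the number of calls (Jaggi, 2013; Lan, 2013; Grimmer and Liu, 2026). Recent ones allow randomized methods and arbitrary queries (Pokutta, 2026; Weibel et al., 2026). In our problem, a call that returns a correct atom is free, so a hard instance must force the method to receive wrong ones. We use the familiar device of a random rotation (see Woodworth and Srebro, 2016; Weibel et al., 2026), applied to a new construction.

### 1.2 Contributions

Let $S$ be the number of active atoms, and let $K$ be the normalized inverse margin of Section 2.2. For an $L$-smooth loss over a gauge ball of radius $R$, one can take $K=\max\{1,LR/\delta\}$. Define

$$
\Psi(K,S):=K\log\big(2+\min\{S/K,\;K\}\big).
$$

- With $\theta_t=2/(t+1)$, gCGM selects a false atom in only $O(K\log K)$ iterations.
- A parameter-free step rule keeps the $O(1/t)$ rate and selects $O(\Psi(K,S))$ distinct false atoms. This is $O(K)$ when $S\le K$.
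- Every dimension-free LMO method receives $\Omega(\Psi(K,S))$ distinct false atoms on some problem. In particular, the logarithm is necessary.
- The fully corrective method selects $\Theta(K\min\{S,K\})$ false atoms in the worst case, and can hold all of them in one iterate.

Proofs are deferred to the appendix.

## 2 Preliminaries

### 2.1 Generalized sparse optimization

The gauge and support function of the atoms are

$$
\kappa_{\mathcal P}(x)=\min\Big\{\sum_pc_p:\ x=\sum_pc_p\,p,\ c\ge0\Big\},\qquad \sigma_{\mathcal P}(z)=\max_{p\in\mathcal P_0}p^Tz .
$$

We write $\|\cdot\|_{\mathcal P}$ for the gauge of $\mathcal P_0\cup-\mathcal P_0$, and $\|\cdot\|$ for the Euclidean norm. The loss $f$ is convex, differentiable, and $L$-smooth in the sense that

$$
f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|_{\mathcal P}^2 .
$$

The function $\phi:\mathbb R_+\to[0,+\infty]$ is closed, convex and nondecreasing, with $\phi(0)=0$ and $\phi(\xi)/\xi\to\infty$. Then (1) has a minimizer $x^*$, and $\phi^*(\nu)=\max_{\xi\ge0}\{\nu\xi-\phi(\xi)\}$ is finite for every real $\nu$. We set

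$$
g^*=g(x^*),\qquad \xi^*=\kappa_{\mathcal P}(x^*),\qquad z^*=-\nabla f(x^*),\qquad \nu^*=\sigma_{\mathcal P}(z^*),
$$

$$
D(x)=f(x)-f(x^*)+(z^*)^T(x-x^*)\ge0.
$$

### 2.2 False atoms

**Definition 1.** The *slack* of an atom is $r(p)=\nu^*-p^Tz^*$. The atom is *active* if $r(p)=0$, and *false* otherwise. We write $S$ for the number of active atoms, and $\delta$ for the smallest slack of a false atom.

We assume that false atoms exist. Slacks do not depend on the choice of $x^*$, and no optimal decomposition uses a false atom (Lemma 2). A problem is *nondegenerate* if some optimal decomposition uses every active atom. In that case $S$ is the support size and $\delta$ is the constant of Sun and Bach (2020). Our upper bounds do not need nondegeneracy, and all our hard instances have it.

Iteration $t$ *selects* $p_t$ if $\xi_t>0$, and is a *false iteration* if it selects a false atom. Its *excess* is

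$$
\chi_t:=\phi(\xi_t)+\phi^*(\nu^*)-\xi_t\,p_t^Tz^*.
$$

The Fenchel–Young inequality, applied at $\nu^*$ and at $p_t^Tz^*$, gives

$$
\chi_t\ge\xi_t\,r(p_t)\ge0,\qquad \chi_t\ge\phi^*(\nu^*)-\phi^*(\nu^*-r(p_t)).\tag{4}
$$

**Assumption 1.** There are $R,\gamma>0$ such that $\xi_t\le R$ for all $t$, and $\chi_t\ge\gamma$ at every false iteration. We let $K$ be any number with

$$
K\ge\max\{1,\ LR/\delta,\ LR^2/\gamma\}.
$$

**Example: Constraints and LASSO.** Let $\iota$ denote an indicator function, and take

$$
\phi(\xi)=\lambda\xi+\iota_{[0,R]}(\xi),\qquad\lambda\ge0.\tag{5}
$$

We resolve ties so that $\xi_t\in\{0,R\}$. By (4), $\gamma=R\delta$ is valid, and so is $K=\max\{1,LR/\delta\}$.

**Example: Curved penalties.** If $\phi^*(\nu^*)>0$, then (4) allows $\gamma=\phi^*(\nu^*)-\phi^*(\nu^*-\delta)$. This is positive because $\phi^*$ is convex and vanishes on $(-\infty,0]$. For $\phi(\xi)=\mu\xi^2/2$ and $\delta\le\nu^*$, it gives $\gamma\ge\xi^*\delta/2$.

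### 2.3 Step rules

We describe step sizes through a clock. Given increments $\ell_t\ge1$, let

$$
\tau_t=\sum_{i\le t}\ell_i,\qquad A_t=\tau_t(\tau_t+1),\qquad a_t=A_t-A_{t-1},\qquad\theta_t=a_t/A_t,
$$

with $\tau_0=A_0=0$.

**Standard rule.** Take $\ell_t=1$. Then $\theta_t=2/(t+1)$.

**Long-step rule.** If iteration $t$ selects an atom for the first time, and this is the $k$-th distinct atom selected, take

$$
\ell_t=\Big(\frac{\tau_{t-1}+1}{k}\Big)^{1/4}.\tag{6}
$$

Otherwise take $\ell_t=1$. Since $k\le t\le\tau_{t-1}+1$, we always have $\ell_t\ge1$. The rule uses no problem constants.

**Property 1 (Bounded steps).** If $\phi(\xi)\ge\mu\xi^2-\phi_0$ for some $\mu>0$ and $\phi_0$, then $\sup_t\xi_t<\infty$ under both rules.

So the growth condition of Sun and Bach (2020) provides a finite $R$. One can also cap the domain of $\phi$ at any known $R\ge\xi^*$, which leaves $x^*$ optimal and preserves the slacks.

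**Full correction.** For penalties of the form (5), we also consider the method that keeps the set $\mathcal W_t$ of selected atoms, with $\mathcal W_1=\emptyset$. It sets $x_t=\sum_pc_{t,p}\,p$, where $c_t$ minimizes

$$
G(c):=f\Big(\sum_pc_p\,p\Big)+\phi\Big(\sum_pc_p\Big)
$$

over all $c\ge0$ supported on $\mathcal W_t$. It stops if $G(c_t)=g^*$, and otherwise adds the atom $p_t$ of (2) to $\mathcal W_t$.

### 2.4 Oracle methods

Let $\mathcal C(K,S)$ be the class of problems, in any dimension, with $\phi=\iota_{[0,1]}$, $\mathcal P_0=-\mathcal P_0$, $L=1$, $\delta\ge1/K$, and at most $S$ active atoms.

An *oracle method* knows $f$, $K$ and $S$, but sees $\mathcal P_0$ only through the LMO, whose tie-breaking it does not control. It makes at most $T$ queries, where $T$ is arbitrary but independent of the dimension. Each query, and the output $\hat x$, may be any measurable function of the earlier answers and a random seed. The method *succeeds* if $g(\hat x)-g^*\le1/K^2$.

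On this class gCGM can take $\xi_t=1$ throughout, so it selects every atom it receives.

## 3 Main results

Three observations explain the upper bounds.

- At time $t$, false atoms carry a fraction $O(K/t)$ of the total weight.
- An atom selected at time $t$ keeps a weight of order $1/t$ until time $2t$. So each doubling of $t$ contains $O(K)$ false iterations.
- False iterations stop at $t=O(K^2)$, and there are $O(\log K)$ doublings between $K$ and $K^2$.

One inequality captures all three.

**Lemma 1 (Excess budget).** Under Assumption 1, for any increments $\ell_i\ge1$ and all $t\ge1$,

$$
A_t\big(g(x_{t+1})-g^*\big)\ \le\ A_tD(x_{t+1})+\sum_{i\le t}a_i\chi_i\ \le\ 8LR^2\sum_{i\le t}\ell_i^2 .
$$

**Theorem 1 (Standard steps).** Under Assumption 1 and the standard rule, the number of false iterations in the entire run is at most

$$
4K(5+\log K).
$$

Moreover, $\sum_{t\le T}\xi_t\,r(p_t)\le4LR^2(1+\log T)$ for every $T\ge1$.

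In particular, every iterate is a combination of at most $S+4K(5+\log K)$ atoms, however long the method runs.

To do better, we give new atoms *more* weight. A false atom then uses up more of the budget in Lemma 1, so fewer of them fit.

**Theorem 2 (Long steps).** Under Assumption 1 and the long-step rule, $g(x_t)-g^*\le24LR^2/t$ for all $t\ge2$. The number of distinct false atoms ever selected is at most $C\,\Psi(K,S)$, for a universal constant $C$.

**Remark (Screening).** Theorems 1 and 2 still hold if the LMO searches any time-dependent subset of $\mathcal P_0$ that contains the active atoms. They therefore apply to the screened gCGM of Sun and Bach (2020).

Our main result is that Theorem 2 cannot be improved.

**Theorem 3 (Unavoidable false atoms).** Let $K\ge160$ and $S\ge1$. Suppose that an oracle method succeeds with probability at least $1/2$ on every problem in $\mathcal C(K,S)$. Then on some nondegenerate problem in this class, the expected number of distinct false atoms it receives is at least

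$$
\Psi(K,S)/C,
$$

for a universal constant $C$. The loss can be taken to be $f(x)=\frac18\|x-2e_0\|^2$, for a fixed unit vector $e_0$.

The long-step gCGM succeeds within $\lceil24K^2\rceil$ queries. Hence **the minimax number of false atoms is $\Theta(\Psi(K,S))$**. When $S$ is unrestricted, the standard gCGM is already optimal.

**Remark (Other penalties).** The lower bound holds for any $\phi$ that has a positive subgradient at some $\xi^*>0$. The instances then have $L\xi^*/\delta\le K$, and the target accuracy is $L(\xi^*)^2/K^2$. See the end of Appendix D.

The second observation above fails if a method can shrink the weight of an atom immediately after selecting it. The budget is then freed for further mistakes.

**Theorem 4 (Full correction).** Let $\phi$ be as in (5), and $K\ge\max\{1,LR/\delta\}$.

1. The fully corrective method selects at most $\min\{16K(S+1),\,64K^2\}$ false atoms.
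2. For all integers $n\ge27$ and $1\le B\le n$, there is a nondegenerate, strictly convex LASSO problem with $LR/\delta\le160n$ and $S=2B+1$, on which one fully corrective iterate has $Bn+1$ false nonzeros. The cap $R$ is never active.

Thus, for $K\ge4320$ and $S\ge3$, the worst case is $\Theta(K\min\{S,K\})$.

For $B=n$, the three methods compare as follows on the same problem, whose solution has $2n+1$ nonzeros.

| Method | Largest number of nonzeros in an iterate |
|---|---|
| Long-step gCGM | $O(n)$ |
| Standard gCGM | $O(n\log n)$ |
| Fully corrective | more than $n^2$ |

## 4 Hard instances

### 4.1 Hiding the solution behind false atoms

The instance for Theorem 3 is a stack of levels. Each level consists of indistinguishable families of atoms, one of which is false. Which one is false is determined only by the later levels. Those levels cannot be seen until more than half of the current families have been exhausted.

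**One level.** Fix integers $n\ge5$ and $1\le M\le n$. Take orthonormal vectors $e_{k,i}$, for $k\le M$ and $i\le n$. Take vectors $u_1,\dots,u_M$ orthogonal to them, forming a centered regular simplex with

$$
u_k^Tu_l=\frac{M-1}{n}\Big(\mathbf 1_{k=l}-\frac1M\Big).
$$

Family $k$ consists of the $n$ vectors $v_{k,i}=u_k+e_{k,i}$, which satisfy $\|v_{k,i}\|^2\le2$. Let $\bar v_k$ be the mean of family $k$, and $\bar v$ the overall mean. For a *marked* family $\alpha$, define

$$
c=\frac58\,\bar v+\frac1{8M}(\bar v_\alpha-\bar v).
$$

Direct computation gives

$$
v_{k,i}^T\bar v=\frac1{nM},\qquad v_{k,i}^T(\bar v_l-\bar v)=\frac Mn\Big(\mathbf 1_{k=l}-\frac1M\Big),\tag{7}
$$

and therefore

$$
v_{k,i}^Tc=\frac1{2nM}+\frac{\mathbf 1_{k=\alpha}}{8n},\qquad\|c\|^2=\frac{26-1/M}{64\,nM}.\tag{8}
$$

The vector $c$ separates the marked family by $1/(8n)$ for every $M$, although $\|c\|^2$ decreases like $1/M$. This is what lets many levels share the same margin.

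**Stacking.** Take $J$ such levels, with $M_j=8^{j-1}\le n$, marks $\alpha_j$, and vectors $c_j$. Place them in mutually orthogonal spaces $V_1,\dots,V_J$, all orthogonal to $e_0$. Put $\rho_j=1/(2n\,8^{j-1})$. Add one more orthogonal line $V_{J+1}$, spanned by a vector $c_{J+1}$ with $\|c_{J+1}\|^2=\rho_{J+1}$. For $j\le J+1$, define

$$
o_j=e_0+\sum_{i<j}c_i,\qquad\nu_j=1-\sum_{i<j}\|c_i\|^2-\rho_j,\qquad\pi_j=\frac{\nu_{J+1}}{\nu_j}.
$$

The numbers $\nu_j$ and $\pi_j$ do not depend on the marks.

For $j\le J$, the atoms of level $j$ are $\pi_j(o_j+v)$, where $v$ ranges over the $nM_j$ vectors of that level. Level $J+1$ consists of the single atom

$$
q_{\rm end}=x^\circ+\tfrac\zeta4(x^\circ-\bar q),\qquad\text{where}\quad x^\circ=o_{J+1}+c_{J+1},\quad\zeta=\frac1{1000n^2}.
$$

Here $\bar q$ is the mean of the unmarked atoms of levels $1,\dots,J$. If $J=1$ there are none, and we set $\bar q=x^\circ$. Let $\mathcal Q$ be the set of atoms of all levels.

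**Embedding.** Let $U$ be a linear isometry from $\mathbb Re_0\oplus V_1\oplus\dots\oplus V_{J+1}$ into $\mathbb R^d$ that fixes $e_0$. Let $\mathcal B\subset\mathbb R^d$ be a fixed finite symmetric set of vectors of norm $1/2$, whose convex hull contains the ball of radius $1/4$. The instance is

$$
\mathcal P_0=U\mathcal Q\cup(-U\mathcal Q)\cup\mathcal B,\qquad f(x)=\tfrac18\|x-2e_0\|^2.\tag{9}
$$

The set $\mathcal B$ answers queries in uninformative directions. Its atoms are not counted in the lower bound.

### 4.2 A LASSO problem that misleads full correction

For Theorem 4, the atoms are the signed coordinate vectors, $\lambda=R=1$, and

$$
f(x)=\tfrac12\|\mathbf Ax\|^2-(\mathbf 1+b)^Tx .
$$

Set

$$
\eta=\frac1{20n^2},\qquad\varepsilon=\frac1{20B},\qquad\eta_k=\frac{\eta}{(1+\varepsilon)^{k}}\in[0.9\eta,\eta]\quad(1\le k\le B).
$$

Take orthonormal vectors $u,u',v_k,w_{k,i},w'_{k,i}$, for $k\le B$ and $i\le n$, and let $\bar w_k=\frac1n\sum_iw_{k,i}$. The data are as follows.

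| Coordinate | Column of $\mathbf A$ | Entry of $b$ |
|---|---|---|
| reservoir | $2u$ | $4n\eta$ |
| decoy $i$ of block $k$ | $u+w_{k,i}+w'_{k,i}$ | $2n\eta+2(1+\varepsilon)\eta_k$ |
| first corrector of block $k$ | $-\bar w_k+3v_k/\sqrt n$ | $\eta_k$ |
| second corrector of block $k$ | $5\bar w_k-9v_k/\sqrt n$ | $\eta_k$ |
| last | $(u+u')/(4n)$ | $3\eta/2$ |

Only the correctors and the last coordinate are active. The method selects all $n$ decoys of a block, drawing their weight from the reservoir. It then selects the two correctors, which return almost all of that weight to the reservoir. The same weight then pays for the next block. The old decoys keep small positive coefficients, so discarding zero coefficients does not help.

## 5 Conclusion

Although the known bound on the time of the last mistake of gCGM is $O(K^2)$, the method makes only $O(K\log K)$ mistakes. The minimax number of distinct false atoms is $\Theta(K\log(2+\min\{S/K,K\}))$, and a simple step rule attains it. The inability of gCGM to remove an atom is the reason for these bounds, and the fully corrective method does not share them.

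The lower bounds are worst-case statements in high dimension, and we have not optimized their constants. For curved penalties, our upper bounds involve $R$ while the lower bound involves $\xi^*$, so they match only when these are comparable. We have also not determined whether the standard rule needs its logarithm when $S\le K$.

---

## Appendix A. Helpful facts

Write $h=\phi\circ\kappa_{\mathcal P}$. Since $\phi$ is nondecreasing, $h^*=\phi^*\circ\sigma_{\mathcal P}$. The optimality condition $z^*\in\partial h(x^*)$ therefore reads

$$
\phi(\xi^*)+\phi^*(\nu^*)=(z^*)^Tx^*.\tag{10}
$$

The next lemma is a form of the support and residual estimates of Sun and Bach (2020).

**Lemma 2 (Support and gradient error).** Let $z=-\nabla f(x)$.

1. Every optimal decomposition of $x^*$ uses only active atoms.
2. For every atom, $|p^T(z-z^*)|\le\sqrt{2LD(x)}$.
3. If a false atom $p$ and an active atom $p'$ satisfy $p^Tz\ge(p')^Tz$, then $D(x)\ge\delta^2/(8L)\ge LR^2/(8K^2)$.

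*Proof.* If $x^*=\sum_p c_pp$ with $\sum_p c_p=\xi^*$, the right side of (10) equals $\xi^*\nu^*-\sum_p c_pr(p)$. The left side is at least $\xi^*\nu^*$. This proves the first claim.

For the second, smoothness gives

$$
0\le D(x+\beta p)\le D(x)-\beta\,p^T(z-z^*)+L\beta^2/2
$$

for all real $\beta$. Minimize over $\beta$.

For the third, $\delta\le(p'-p)^Tz^*\le(p'-p)^T(z^*-z)\le2\sqrt{2LD(x)}$. ∎

Since $z^*\in\partial h(x^*)$, we have $D(x)\le g(x)-g^*$. The second claim thus shows that all minimizers give the same slacks.

We now use the usual weighted-sum analysis of conditional gradient methods (Freund and Grigas, 2016; Nesterov, 2018), keeping track of the excesses. By (3), $x_{t+1}=A_t^{-1}\sum_{i\le t}a_i\xi_ip_i$. Define $E_1=f(0)-g^*$ and

$$
E_{t+1}=f(x_{t+1})+\frac1{A_t}\sum_{i\le t}a_i\phi(\xi_i)-g^*.
$$

**Lemma 3 (One step).** For all $t\ge1$,

$$
g(x_{t+1})-g^*\le E_{t+1}=D(x_{t+1})+\frac1{A_t}\sum_{i\le t}a_i\chi_i,\tag{11}
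$$

$$
E_{t+1}\le(1-\theta_t)E_t+\tfrac L2\theta_t^2\|\xi_tp_t-x_t\|_{\mathcal P}^2.\tag{12}
$$

*Proof.* The inequality in (11) follows from convexity and monotonicity of $\phi$. The equality follows by substituting (10) into $g^*=f(x^*)+\phi(\xi^*)$.

For (12), note that $p_t^Tz_t\ge p^Tz_t$ for every active $p$. Lemma 2 then gives $z_t^Tx^*\le\xi^*p_t^Tz_t$. By the choice of $\xi_t$,

$$
\phi(\xi_t)-\xi_tp_t^Tz_t\le\phi(\xi^*)-z_t^Tx^*.
$$

With convexity of $f$, this yields

$$
f(x_t)-z_t^T(\xi_tp_t-x_t)+\phi(\xi_t)-g^*\le0.
$$

By smoothness, $E_{t+1}$ is at most the right side of (12) plus $\theta_t$ times this nonpositive quantity. ∎

Lemmas 2 and 3 compare $p_t$ only with active atoms. This justifies the remark on screening.

## Appendix B. Proofs from Section 2

We have $a_t=\ell_t(\tau_t+\tau_{t-1}+1)$ and $\tau_{t-1}+1\le\tau_t$. Hence

$$
\ell_t\tau_t\le a_t\le2\ell_t\tau_t,\qquad a_t^2/A_t\le4\ell_t^2.\tag{13}
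$$

**Proof of Property 1.** The argument follows the idea of Sun and Bach (2020). Here $C$ denotes constants that depend on the problem but not on $t$. Let $t\ge2$.

Comparing $\xi_t$ with $0$ in (2) gives $\mu\xi_t^2-\phi_0\le\xi_tp_t^Tz_t$. By Lemma 2 and (11), $p_t^Tz_t\le\nu^*+\sqrt{2LE_t}$. So $\xi_t^2\le C(1+E_t)$.

Next, $\chi_i\ge\mu\xi_i^2-\phi_0-\nu^*\xi_i\ge\mu\xi_i^2/2-C$. Jensen's inequality and (11) give

$$
\|x_t\|_{\mathcal P}^2\le\frac1{A_{t-1}}\sum_{i<t}a_i\xi_i^2\le C(1+E_t).
$$

Thus (12) becomes $E_{t+1}\le(1-\theta_t)E_t+C\theta_t^2(1+E_t)$.

Under both rules $\ell_t\le\tau_t^{1/4}$, so $\theta_t\to0$ by (13). Once $C\theta_t\le1/2$, we get $E_{t+1}\le\max\{E_t,1\}$. Hence $E_t$ is bounded, and so is $\xi_t$. ∎

## Appendix C. Proofs of the upper bounds for gCGM

**Proof of Lemma 1.** Assumption 1 gives $\|\xi_tp_t-x_t\|_{\mathcal P}\le2R$. Multiply (12) by $A_t$ and use (13) to get

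$$
A_tE_{t+1}\le A_{t-1}E_t+8LR^2\ell_t^2.
$$

Sum over $t$ and apply (11). ∎

**Proof of Theorem 1.** Here $A_t=t(t+1)$ and $a_t=2t$. Lemma 1 gives

$$
D(x_{t+1})\le\frac{8LR^2}{t+1},\qquad\sum_{i\le t}i\chi_i\le4LR^2\,t .
$$

By the first bound and Lemma 2, every false iteration has $t\le64K^2$.

Fix $1\le t_0\le T$ and put $Z_t=\sum_{i=t_0}^ti\chi_i\le4LR^2t$. Summation by parts gives

$$
\sum_{t=t_0}^T\chi_t=\frac{Z_T}T+\sum_{t=t_0}^{T-1}\frac{Z_t}{t(t+1)}\le4LR^2\Big(1+\log\frac T{t_0}\Big).
$$

Taking $t_0=1$ and using (4) proves the bound on the cumulative slack.

Now take $t_0=\lceil4K\rceil$ and $T=\lfloor64K^2\rfloor$. Each false iteration has $\chi_t\ge\gamma\ge LR^2/K$. The total number of false iterations is therefore at most

$$
4K+4K\big(1+\log(16K)\big)\le4K(5+\log K).\qquad∎
$$

**Proof of Theorem 2.** Each value of $k$ occurs at most once in (6). Therefore

$$
\sum_{i\le t}\ell_i^2\le t+\sqrt{\tau_t}\sum_{k\le t}k^{-1/2}\le t+2\sqrt{t\tau_t}\le3\tau_t .
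$$

Lemma 1 and (13) give

$$
E_{t+1}\le\frac{24LR^2}{\tau_t+1},\qquad\sum_{i\le t}\ell_i\tau_i\chi_i\le24LR^2\tau_t.\tag{14}
$$

The rate follows from $\tau_t\ge t$.

By (14) and Lemma 2, a false iteration has $\tau_{t-1}+1\le192K^2$. Since $\tau_t\le2(\tau_{t-1}+1)$, it has $\tau_t\le384K^2$.

Let $N$ be the number of distinct false atoms selected. Then $k\le S+N$ in (6), so every first selection has

$$
\ell_t\ge\max\Big\{1,\Big(\frac{\tau_t}{2(S+N)}\Big)^{1/4}\Big\}.
$$

For $j\ge0$, let $N_j$ count the false atoms first selected at a time with $\tau_t\in(2^jK,2^{j+1}K]$. Apply the second bound in (14) at the last such time, and use $\gamma\ge LR^2/K$. This gives

$$
N_j\le48K\min\Big\{1,\Big(\frac{2(S+N)}{2^jK}\Big)^{1/4}\Big\}.
$$

Also, $N_j=0$ when $2^j\ge384K$, and at most $K$ iterations have $\tau_t\le K$. Summing over $j$ gives, for a universal $C_1$,

$$
N\le C_1K\log(2+K)\qquad\text{and}\qquad N\le C_1K\log\Big(2+\frac{S+N}K\Big).
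$$

With $y=N/K$, the second bound implies $y\le C_1\log(2+S/K)+C_1\log(1+y)$. The last term is at most $y/2+C_2$, for a universal $C_2$. Hence $y=O(\log(2+S/K))$. Together with the first bound, this gives $N=O(\Psi(K,S))$. ∎

## Appendix D. Proof of Theorem 3

We first show that a level hides its vector $c$.

**Lemma 4 (Hiding).** In one level of Section 4.1, let $I$ be a set of indices $(k,i)$ that contains at most $M/2$ complete families. Then for every $y\in\operatorname{span}\{v_{k,i}:(k,i)\in I\}$ and every mark,

$$
y^Tc\le m:=\max_{k\le M,\ i\le n}y^Tv_{k,i}.
$$

*Proof.* Write $y=\sum\beta_{k,i}v_{k,i}$, with $\beta_{k,i}=0$ outside $I$. Let $b=y^T\bar v$ and $d_k=y^T(\bar v_k-\bar v)$, so that $\sum_kd_k=0$. By (7) and the definition of $u_k$,

$$
y^Tv_{k,i}=(1-1/M)\,d_k+\beta_{k,i}.
$$

Averaging also gives $m\ge b$, and $m\ge b+d_k$ for every $k$.

We claim that $m\ge b/2$. This is clear if $b\ge0$. Suppose instead that $m<b/2<0$. An incomplete family has an index with $\beta_{k,i}=0$, so $(1-1/M)d_k\le m<b/2$. This is impossible if $M=1$, and otherwise implies $d_k<b/2$. Every other family has $d_k\le m-b<-b/2$. At least half of the families are incomplete, so $\sum_kd_k<0$. This contradiction proves the claim.

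Finally,

$$
c=\frac1{8M}\,\bar v_\alpha+\Big(\frac14-\frac1{8M}\Big)\bar v+\frac34\cdot\frac{\bar v}2
$$

is a convex combination of three vectors whose inner products with $y$ are at most $m$. ∎

**Lemma 5 (The solution).** Problem (9), with $\phi=\iota_{[0,1]}$, has $L=1$, solution $x^*=Ux^\circ$, and $\delta\ge1/(32n)$. It is nondegenerate, with $1+n\sum_{j\le J}(M_j-1)$ active atoms. Both signs of every marked atom are false. Moreover, all atoms have norm at most $2$, and

$$
\pi_{j+1}/\pi_j\le1-\frac1{32n^2}\qquad(j\le J).\tag{15}
$$

*Proof.* By (8),

$$
\nu_{j+1}-\nu_j=\rho_j-\|c_j\|^2-\rho_{j+1}\ge\frac{32-26-4}{64\,nM_j}\ge\frac1{32n^2}.
$$

Write $\nu=\nu_{J+1}$. Then $0.9\le\nu_1<\dots<\nu_{J+1}=\nu<1$. This proves (15), and also gives $1\le\pi_j\le10/9$ and $\sum_{j\le J+1}\|c_j\|^2=1-\nu\le0.1$.

The atoms of levels $j\le J$ thus have squared norm at most $(10/9)^2\cdot3.1<4$. Also $\|x^\circ\|^2\le1.1$ and $\|q_{\rm end}-x^\circ\|\le\zeta$. So all atoms have norm at most $2$. Hence $\|x\|\le2\|x\|_{\mathcal P}$, and $L=1$ is valid.

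Let $z^\circ=2e_0-x^\circ=e_0-\sum_jc_j$, so that $-\nabla f(Ux^\circ)=Uz^\circ/4$. By (8), an atom $q$ of level $j\le J$ satisfies

$$
q^Tz^\circ=\nu-\frac{\pi_j}{8n}\,\mathbf 1_{q\text{ marked}}>0 .
$$

Further, $(x^\circ)^Tz^\circ=q_{\rm end}^Tz^\circ=\nu$. The inner product with $Uz^\circ$ is negative on $-U\mathcal Q$, and is at most $\sqrt{1.1}/2<0.53$ on $\mathcal B$.

The maximizing atoms are therefore the images of $q_{\rm end}$ and of the unmarked atoms. The point

$$
x^\circ=\frac{q_{\rm end}+(\zeta/4)\,\bar q}{1+\zeta/4}
$$

is a convex combination of all of these, with positive weights. So $Ux^\circ$ is optimal and has gauge $1$, and the problem is nondegenerate. Every other atom has slack at least $\frac14\cdot\frac1{8n}$. ∎

**Proof of Theorem 3.** Take

$$
n=\lfloor K/32\rfloor\ge5,\qquad J=\max\big\{1,\ \lfloor\log_8\min\{S/n,n\}\rfloor\big\}.
$$

Then $M_J\le n$. There is one active atom if $J=1$, and at most $n8^J\le S$ otherwise. By Lemma 5, all the instances (9) belong to $\mathcal C(K,S)$. Also $nJ\ge\Psi(K,S)/C$ for a universal $C$.

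Choose $U$ and the marks $\alpha_1,\dots,\alpha_J$ uniformly and independently. The LMO breaks ties by a fixed order on the labels of the atoms, with $\mathcal B$ first. In particular, it answers the query $0$ from $\mathcal B$. Pad the run with zero queries so that there are exactly $T$ queries $y_1,\dots,y_T$, and set $y_{T+1}=\hat x$.

Call $q\in\mathcal Q$ *seen* once $Uq$ or $-Uq$ has been returned. Let $W_t$ be the span of $e_0$ and the atoms seen before step $t$.

*Step 1: Queries are almost orthogonal to unseen directions.* We show that, for $d$ large enough, there is an event $\mathcal E$ of probability at least $3/4$, depending only on $U$ and the seed, on which

$$
\operatorname{dist}(U^Ty_t,W_t)\le\zeta\|y_t\|\quad\text{for all }t\le T+1\text{ and all choices of marks.}\tag{16}
$$

A *script* is a choice of marks together with a sequence of $T$ labels. Each label is either a signed element of $\mathcal Q$ or the symbol $\mathcal B$. In the run defined by a script, the answer to query $t$ is the named vector $\pm Uq$, or the first maximizer in $\mathcal B$, whether or not this answer is correct.

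Fix a script and the seed. Then $W_t$ is deterministic, and $y_t$ is a function of the restriction $U|_{W_t}$. Let $d_0$ be the dimension of the domain of $U$. Conditionally on $U|_{W_t}$, the image of a unit vector orthogonal to $W_t$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Summing over an orthonormal basis of $W_t^\perp$ gives

$$
\mathbb E\big[\operatorname{dist}(U^Ty_t,W_t)^2\ \big|\ U|_{W_t}\big]\le\frac{d_0}{d-d_0}\|y_t\|^2.
$$

By Markov's inequality, the bound in (16) fails for this script and this $t$ with probability at most $d_0/(\zeta^2(d-d_0))$.

Let $\mathcal E$ be the event that the bound holds for all scripts and all $t$. The number of scripts does not depend on $d$, so a union bound gives $\mathbb P(\mathcal E)\ge3/4$ for large $d$. The true run always follows one of the scripts. This proves (16).

*Step 2: Levels are revealed in order.* Say that level $j\le J$ is *passed* once more than $M_j/2$ of its families are completely seen. We claim that on $\mathcal E$, if $j$ is the first level not passed before query $t$, then the answer lies in $\mathcal B$ or has level at most $j$.

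We use induction on $t$, and may assume $y_t\ne0$. The index of the first unpassed level never decreases, so all atoms seen so far have level at most $j$.

Let $w$ be the projection of $U^Ty_t$ onto $W_t$. It has no component in $V_i$ for $i>j$. Its component in $V_j$ is spanned by the vectors $v$ of the seen atoms of level $j$. Applying Lemma 4 to both signs of this component gives

$$
|w^T(o_j+c_j)|\le\max_v|w^T(o_j+v)|\le\frac{\sigma_{\mathcal P}(y_t)+2\zeta\|y_t\|}{\pi_j},
$$

where the last step uses (16) and the bound $2$ on the norms of atoms.

An atom $q$ of level $i$, with $j<i\le J$, has $w^Tq=\pi_i\,w^T(o_j+c_j)$. The same identity holds for $x^\circ$, with $\pi_{J+1}=1$. Using (15), (16) and $\|q_{\rm end}-x^\circ\|\le\zeta$, every atom $q$ of level greater than $j$ satisfies

$$
|y_t^TUq|\le\Big(1-\frac1{32n^2}\Big)\sigma_{\mathcal P}(y_t)+5\zeta\|y_t\|.
$$

The set $\mathcal B$ ensures that $\sigma_{\mathcal P}(y_t)\ge\|y_t\|/4$. Since $5\zeta<1/(128n^2)$, the right side is strictly less than $\sigma_{\mathcal P}(y_t)$. This proves the claim.

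*Step 3: Success requires passing every level.* By strong convexity, $g(\hat x)-g^*\ge\frac18\|\hat x-x^*\|^2$. Success therefore implies $\|\hat x-x^*\|\le\sqrt8/K\le1/(8n)$, and so $\|\hat x\|\le2$.

Let $\hat c=c_{J+1}/\|c_{J+1}\|$. Since $(x^*)^TU\hat c=\sqrt{\rho_{J+1}}\ge1/(4n)$, success gives $\hat x^TU\hat c\ge1/(8n)$.

Suppose that $\mathcal E$ holds, the method succeeds, and some level is never passed. By Step 2, $q_{\rm end}$ is never seen, so $\hat c\perp W_{T+1}$. Then (16) gives $\hat x^TU\hat c\le2\zeta<1/(8n)$, a contradiction. Hence

$$
\mathbb P(\mathcal E\text{ holds and all levels are passed})\ge\tfrac12-\tfrac14=\tfrac14 .
$$

*Step 4: Counting.* Fix $j\le J$. Condition on a seed and an isometry in $\mathcal E$, and on $\alpha_1,\dots,\alpha_{j-1}$.

Up to and including the query at which level $j$ is passed, Step 2 shows that every answer is the first maximizer among $\mathcal B$ and the signed atoms of levels at most $j$. These vectors do not depend on $\alpha_j,\dots,\alpha_J$. So neither the event that level $j$ is passed, nor the set of its families complete at that moment, depends on $\alpha_j,\dots,\alpha_J$.

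If level $j$ is passed, this set therefore contains the marked family with conditional probability greater than $1/2$. In that case the method has received $n$ distinct false atoms from level $j$.

Summing over $j$ and using Step 3, the expected number of distinct false atoms is at least $nJ/8$. Some fixed choice of $U$ and of the marks attains this expectation over the seed. ∎

**Other penalties.** Let $\xi^*>0$ and $0<\bar\nu\in\partial\phi(\xi^*)$. Keep the atoms in (9), and take

$$
f(x)=\frac L8\|x-2\xi^*e_0\|^2,\qquad L=\frac{4\bar\nu}{\nu\,\xi^*}.
$$

At $x^*=\xi^*Ux^\circ$ we have $z^*=(\bar\nu/\nu)Uz^\circ$. So $\nu^*=\bar\nu$ and (10) holds, which shows that $x^*$ is optimal. The same atoms are false, and $L\xi^*/\delta\le32n$. Steps 1–4 apply with $\hat x/\xi^*$ in place of $\hat x$.

## Appendix E. Proof of Theorem 4

### Upper bound

Rescale the atoms so that $R=1$. This leaves $LR/\delta$ unchanged. Add a dummy atom at the origin, with no penalty, to carry the unused weight. The coefficient vectors then range over a simplex, on which $G$ is convex and differentiable.

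Let $\Delta_t=G(c_t)-g^*$, and let

$$
\Gamma_t=\max_c\,\nabla G(c_t)^T(c_t-c)\ge\Delta_t,
$$

where the maximum is over the whole simplex. By optimality of $c_t$, the maximized expression is nonpositive at the dummy vertex and at every vertex in $\mathcal W_t$. So until the method stops, $p_t$ is a new atom and its vertex attains $\Gamma_t>0$. Smoothness gives

$$
\Delta_{t+1}\le\Delta_t-\theta\,\Gamma_t+2L\theta^2\qquad\text{for all }\theta\in[0,1].\tag{17}
$$

In particular, $\Delta_t$ strictly decreases. By (10) and the Fenchel–Young inequality,

$$
\Delta_t\ge D(x_t)+\sum_{p\in\mathcal P_0}c_{t,p}\,r(p).\tag{18}
$$

Taking $\theta=2/(t+1)$ in (17) gives $\Delta_t\le8L/t$ for $t\ge2$, as in Lemma 1. By (18) and Lemma 2, false atoms are selected only when $t\le64K^2$.

For the other bound, consider a run $t_0\le t<t_1$ of consecutive false selections. Let $m\le1$ be the total weight of false atoms in $c_{t_1}$. For $t$ in the run, all atoms in $\mathcal W_{t_1}\setminus\mathcal W_t$ are false. Hence

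$$
0<\Delta_t-\Delta_{t_1}\le\nabla G(c_t)^T(c_t-c_{t_1})\le m\,\Gamma_t .
$$

So $m>0$. By (18), we also have $\Gamma_t\ge\Delta_{t_1}\ge m\delta\ge mL/K$.

Put $\beta_t=(\Delta_t-\Delta_{t_1})/(Lm^2)$. Using $\theta=m\vartheta$ in (17), we obtain

$$
\beta_{t+1}\le\beta_t-\vartheta\max\{\beta_t,1/K\}+2\vartheta^2\qquad\text{for all }\vartheta\in[0,1].
$$

Choosing $\vartheta=2/(i+1)$ at the $i$-th step of the run gives $\beta_{t_0+i}\le8/(i+1)$ for $1\le i\le t_1-t_0$. So after $\lfloor8K\rfloor$ steps, $\beta_t\le1/K$. From then on, $\vartheta=1/(4K)$ shows that each step decreases $\beta_t$ by at least $1/(8K^2)$. Since $\beta_{t_1}=0$, the run has length at most $16K$.

Each active atom is selected at most once, so there are at most $S+1$ maximal runs. This gives the bound $16K(S+1)$.

### Lower bound

We use the instance of Section 4.2. The columns of $\mathbf A$ are linearly independent. Indeed, each decoy and the last column has a private direction, and the remaining columns are independent by inspection. So $f$ is a strictly convex least squares loss, up to a constant. Since $n\ge27$, all columns have squared norm at most $4$, and $L=4$ is valid.

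Call $(b-\mathbf A^T\mathbf Ax)_i=(-\nabla f(x))_i-1$ the *gain* of coordinate $i$. At every point considered below, all gains exceed $-1$. The LMO therefore returns the positive coordinate vector with the largest gain.

A point with $\|x\|_1<1$ is the fully corrective iterate if it is supported on the selected coordinates, and these have positive coefficients and zero gain. We exhibit such a point after each selection.

**Gains.** At $x=0$ the reservoir has the largest gain, so it is selected first. Its gain vanishes exactly when

$$
u^T\mathbf Ax=2n\eta.\tag{19}
$$

In the iterates below, we set its coefficient so that (19) holds.

Write the coefficients in block $k$ as $\eta_k\omega_i$ for the decoys, and $n\eta_ky$ and $n\eta_ky'$ for the two correctors. Let $\bar\omega$ be the mean of the $\omega_i$. Under (19), the gains in block $k$, divided by $\eta_k$, are

$$
\begin{aligned}
\text{decoy }i:&\quad 2+2\varepsilon-2\omega_i+y-5y',\\
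\text{first corrector}:&\quad 1+\bar\omega-10y+32y',\\
\text{second corrector}:&\quad 1-5\bar\omega+32y-106y'.
\end{aligned}\tag{20}
$$

These do not depend on the other blocks. While the last coordinate is zero, its gain is $\eta$.

**One block.** Suppose that blocks $1,\dots,k-1$ are fully selected and have zero gains, and that the remaining blocks are untouched. Every unselected coordinate outside block $k$ then has gain at most $2\eta_k$, since $(1+\varepsilon)\eta_{k'}\le\eta_k$ for $k'>k$, and $\eta<2\eta_k$. In units of $\eta_k$, the method proceeds as follows.

1. When $i<n$ decoys have been selected, each has $\omega=1+\varepsilon$. The remaining decoys have gain $2+2\varepsilon$. The first corrector has gain $1+(1+\varepsilon)i/n<2+\varepsilon$, and the second has gain at most $1$. So another decoy is selected.

2. When all $n$ decoys have been selected, the first corrector has gain $2+\varepsilon>2$, and is selected. Setting the first two lines of (20) to zero, with $y'=0$, gives
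$$
\omega_i=\frac{21+20\varepsilon}{19},\qquad y=\frac{4+2\varepsilon}{19}.
$$

3. The second corrector now has gain $(42-36\varepsilon)/19>2$, and is selected. All three lines of (20) vanish at
$$
\omega_i=2\varepsilon,\qquad y=\frac{23}6-3\varepsilon,\qquad y'=\frac76-\varepsilon .
$$

All these coefficients are positive. At every stage, the total weight of the decoys is at most

$$
n\eta\Big(\frac{22}{19}+2\varepsilon B\Big)<2n\eta,
$$

so the reservoir coefficient required by (19) is positive too. Finally, $\|x\|_1\le2n\eta+5Bn\eta<1$. These points are therefore the fully corrective iterates.

The method does not stop during these steps, because the last coordinate has positive gain. After block $B$, the reservoir and all $Bn$ decoys have positive coefficients.

**The solution.** Set the reservoir and all decoys to zero. Take $(y,y')=(23/6,7/6)$ in every block, and give the last coordinate the value $3/5$. Then $\|x\|_1\le1/4+3/5<1$ and $u^T\mathbf Ax=3n\eta$.

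At this point the correctors and the last coordinate have zero gain. The reservoir has gain $-2n\eta$, and each decoy has gain

$$
-n\eta+2\varepsilon\eta_k\le-n\eta/2.
$$

So the point is optimal, with $\nu^*=1$. The negative coordinate vectors have slack greater than $1$.

The problem is thus nondegenerate, with $S=2B+1$ and $\delta\ge n\eta/2=1/(40n)$. This gives $LR/\delta\le160n$. The reservoir and all $Bn$ decoys are false, which proves the second part of the theorem.

For the final statement, take $n=\lfloor K/160\rfloor$ and $B=\min\{n,\lfloor(S-1)/2\rfloor\}$. ∎
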